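# Central Limit Theorems for Discontinuous Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brenier map onto a law with disconnected support is discontinuous, and its discontinuity set records which part of the source is sent to which component. For piecewise smooth Brenier maps in dimensions two and three, we show that the discontinuity set of the unregularized empirical Brenier map satisfies a functional central limit theorem at the rate $\sqrt n$. The limit is given by the jump of a Gaussian field which solves an elliptic transmission problem. We deduce the limit law of the $L^2$ loss and the validity of the bootstrap. In every dimension, we also find the minimax exponent for estimating such maps and their discontinuities. The main tool is a uniform linearization of optimal transport around a discontinuous map. It applies to discrete measures, and its remainder is almost quadratic in the $\infty$-Wasserstein distance.

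## 1. Introduction

Let $P$ have a positive density on a convex domain $\Omega\subset\mathbb R^d$, and let $T_0=\nabla\varphi_0$ be the Brenier map from $P$ to a law $Q$. If the support of $Q$ has several components, then $T_0$ cannot be continuous. It divides $\Omega$ into cells, one for each component, and jumps across the set $\Gamma$ which separates them. This set is often the quantity of interest. When transport is used to model progenitors which differentiate into several types (Schiebinger et al., 2019), for instance, $\Gamma$ is the boundary between the possible fates. We study how well $T_0$ and $\Gamma$ can be recovered from a sample $Y_1,\dots,Y_n\sim Q$, when $P$ is known.

Sharp statistical theory is available in two extreme situations. In the first, the map is smooth. Hütter and Rigollet (2021) found the minimax $L^2$ rate. Manole, Balakrishnan, Niles-Weed and Wasserman (2023) proved a pointwise central limit theorem for a kernel plugin estimator on the torus, by linearizing the Monge–Ampère equation. In dimension at most three, González-Sanz, Mordant and Sheng (2026) proved an $L^q$ central limit theorem for the empirical potential, and Kono (2026) treated scalar functionals. See Balakrishnan, Manole and Wasserman (2025) for a survey.

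In the second situation, $Q$ has finite support. The map is then piecewise constant, and the problem is parametric. Pooladian, Divol and Niles-Weed (2023) found the minimax rate, as a first step toward general discontinuous maps. Limit laws are due to del Barrio, González-Sanz and Loubes (2024) and Sadhu, Goldfeld and Kato (2024).

Between these extremes, convergence rates follow from general stability bounds (e.g. Cazelles, Pauwels and Portales, 2026), and there is a structure theory for $\Gamma$ (Kitagawa and McCann, 2019; McCann and Rakshit, 2026). We know of no limit law or optimal rate for $\Gamma$ when $Q$ has a density. We prove the following.

**Theorem (Informal).** *Let $\varphi_0$ be the maximum of finitely many smooth, strongly convex functions which meet transversally.*

*(a) If $d\in\{2,3\}$, the macroscopic jumps of the empirical Brenier map lie on a surface whose normal displacement $\hat t_n$ from $\Gamma$ satisfies*
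$$\sqrt n\,\hat t_n\overset{w}{\longrightarrow}\mathbb Z\quad\text{in the uniform norm},$$
*for a nondegenerate Gaussian field $\mathbb Z$ on $\Gamma$.*

*(b) If $d\ge2$ and the pieces of $T_0$ have $s+1\ge2$ derivatives, the minimax rate for $\Gamma$ in Hausdorff distance, and for $T_0$ in squared $L^2$ distance, is*
$$n^{-\frac{s+2}{2s+\max\{d,4\}}+o(1)}.$$

Part (a) involves no smoothing and no knowledge of the support of $Q$. In dimension three, it locates $\Gamma$ much more precisely than the spacing $n^{-1/3}$ of the sample.

Let us summarize the argument. Write $\varphi_0=\max_k\varphi_k$. The empirical potential is likewise a maximum of branches $\varphi_k+u_k$, one for each cluster of the sample. The interface between cells $j$ and $k$ moves by approximately $(u_j-u_k)/|\nabla\varphi_j-\nabla\varphi_k|$. It is therefore governed by the *values* of the potentials, whereas the map is governed by their gradients. Formally, the $u_k$ solve a linear elliptic problem driven by the empirical process, in which mass leaks across $\Gamma$ in proportion to the jump $u_j-u_k$. The Green's function of this problem has a singularity of order $2-d$, which is square integrable when $d\le3$.

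The difficulty is to justify this approximation uniformly on $\Gamma$. The Hölder linearization of Manole et al. (2023) is unavailable, since the empirical potential is polyhedral and the cells have corners and move with the data. An $L^q$ expansion does not control values on a hypersurface. We instead test the pushforward equation against a regularized Green's function. The error is controlled by a local transport energy, which duality bounds in turn by the local oscillation of the $u_k$. Alternating between these two estimates carries the linearization down to almost the spacing of the sample.

Several ingredients have precedents. Linearization against solutions of an adjoint problem is used for smooth maps by González-Sanz, Mordant and Sheng (2026). Our interface term has the form of the semi-discrete Hessian of Kitagawa, Mérigot and Thibert (2019). The descent through scales follows the philosophy of Goldman, Huesmann and Otto (2021). The use of monotonicity to pass from average to uniform bounds appears there and in Bouchitté, Jimenez and Rajesh (2007).

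### 1.1. Outline

Section 2 states the results. Section 3 studies the linearized operator, and Section 4 proves the linearization. The statistical results are proved in Section 5, and their limitations are discussed in Section 6. Appendix A contains the geometry of the cells.

### 1.2. Notation

We write $\operatorname{avg}_A$ for the Lebesgue average over $A$, $\sigma$ for surface measure, $d_H$ for Hausdorff distance, and $m'=m/(m-1)$. For measures of equal mass, $W_\infty\le\ell$ means that some coupling moves no point by more than $\ell$.

Constants, including those in $\lesssim$, depend only on $\Omega$, $P$, the branches $\varphi_k$, and fixed exponents. "Small" means smaller than such a constant. The exponent $\kappa\in(0,1)$ can always be taken arbitrarily small, and we absorb logarithms by renaming it.

We use the following standard facts about a bounded Lipschitz domain $D$, for $x\in\bar D$ and small $r$. The set $D\cap B(x,r)$ contains a ball of radius $cr$. The Poincaré and Morrey inequalities hold on it, with the gradient integrated over $D\cap B(x,Cr)$. Finally,
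$$\int_{\{y\in D:\ \operatorname{dist}(y,\partial D)<r\}}|\phi|\lesssim r\,\|\phi\|_{W^{1,1}(D)}.\tag{1}$$
These facts hold uniformly for the neighborhoods $D+B(0,t)$ with $t$ small, which are locally epigraphs with the same Lipschitz constants.

### 1.3. Piecewise Smooth Brenier Maps

Throughout, $d\ge2$, the set $\Omega$ is bounded, open and convex, and $P$ has a Lipschitz density $p$ which is positive on $\bar\Omega$. Given branches $\varphi_1,\dots,\varphi_K$ with $K\ge2$, set
$$\varphi_0=\max_k\varphi_k,\qquad T_k=\nabla\varphi_k,\qquad\gamma_k=\varphi_0-\varphi_k,\qquad\Omega_k=\{x\in\Omega:\varphi_k(x)>\varphi_j(x)\text{ for all }j\ne k\}.$$
Branch $k$ is *active* at $x$ if its gap $\gamma_k(x)$ vanishes.

**Condition A.**

1. Each $\varphi_k\in C^3(\mathbb R^d)$ has bounded third derivatives, and $M^{-1}I\preceq\nabla^2\varphi_k\preceq MI$ for some $M\ge1$.
2. Each cell $\Omega_k$ is nonempty and connected.
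3. If $k$ is active at $x\in\bar\Omega$, there is $x'\in\Omega$ such that $\langle T_k(x)-T_j(x),x'-x\rangle>0$ for every other branch $j$ active at $x$.

We let $T_0=\nabla\varphi_0$ and $Q=T_{0\#}P$, so that $T_0$ is the Brenier map from $P$ to $Q$. Its discontinuity set is
$$\Gamma=\bigcup_{j<k}\Gamma_{jk},\qquad\Gamma_{jk}=\bar\Omega_j\cap\bar\Omega_k.$$
As in Hütter and Rigollet (2021), the regularity assumption is placed on the map. The simplest example is $\varphi_{1,2}(x)=|x|^2/2\pm x_1$ with $0\in\Omega$, which for a disc is the split map of Caffarelli (1992). In general the interfaces may be curved, and may meet each other and $\partial\Omega$. The components of the target need not be convex.

**Lemma 1.** *Under Condition A, the following hold.*

*(i) Each $\Omega_k$ is a Lipschitz domain, and is locally the epigraph of a semiconvex function. Moreover $\gamma_k\asymp\operatorname{dist}(\cdot,\Omega_k)$ on $\bar\Omega$.*

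*(ii) The sets $T_k(\bar\Omega_k)$ are disjoint. In particular, $|T_j-T_k|\gtrsim1$ near $\Gamma_{jk}$.*

*(iii) There is a finite union $Z$ of compact Lipschitz graphs of dimension $d-2$ with the following property, for small $t$ and $x\in\bar\Omega$. If three gaps at $x$ are at most $t$, or if two are and $\operatorname{dist}(x,\partial\Omega)\le t$, then $\operatorname{dist}(x,Z)\lesssim t$.*

*(iv) Condition A and (i)–(iii) persist, with uniform constants, under small $C^3$ perturbations of the branches.*

The proof is in Appendix A. Condition A is assumed from now on.

## 2. Main Results

### 2.1. Linearization around a Discontinuous Map

Let $\mathcal X$ be the disjoint union of the closed cells, with points $z=(k,x)$, $x\in\bar\Omega_k$. A function on $\mathcal X$ is a family $v=(v_k)$, and has two values at a typical point of $\Gamma$. Function spaces on $\mathcal X$ are products over the cells. We equip $\mathcal X$ with the probability measure $\mu=(\mu_k)$, where $\mu_k=P|_{\Omega_k}$.

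Let $\hat Q$ be any probability measure on the support of $Q$. Let $\hat\mu_k$ be the image under $T_k^{-1}$ of its restriction to $T_k(\bar\Omega_k)$, and let $\lambda_k$ be the ratio of the masses of $\hat\mu_k$ and $\mu_k$. We say that $\hat Q$ is *$\ell$-close* to $Q$ if
$$|\lambda_k-1|\le\ell\quad\text{and}\quad W_\infty(\hat\mu_k/\lambda_k,\mu_k)\le\ell\qquad\text{for all }k.$$

Let $\hat\varphi$ be a Brenier potential from $P$ to $\hat Q$, and let $\hat\psi(y)=\max_{x\in\bar\Omega}\{\langle x,y\rangle-\hat\varphi(x)\}$. Then $\hat\varphi=\max_k\hat\varphi_k$ on $\bar\Omega$, where
$$\hat\varphi_k(x)=\max\big\{\langle x,y\rangle-\hat\psi(y):\ y\in\operatorname{supp}\hat Q\cap T_k(\bar\Omega_k)\big\},\qquad x\in\mathbb R^d.$$
Put $u_k=\hat\varphi_k-\varphi_k$, and fix the additive constant of $\hat\varphi$ by requiring $\int u\,d\mu=0$. Define
$$\hat T=\nabla\hat\varphi,\qquad\hat\Omega_k=\{x\in\bar\Omega:\hat\varphi_k(x)=\hat\varphi(x)\},\qquad\hat\Gamma=\bigcup_{j<k}\hat\Omega_j\cap\hat\Omega_k.\tag{2}$$

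With $A_k=p\,(\nabla^2\varphi_k)^{-1}$, the linearized problem is given by the form $\mathcal E=\mathcal E_0+\mathcal E_\Gamma$, where
$$\mathcal E_0(v,\phi)=\sum_k\int_{\Omega_k}\langle A_k\nabla v_k,\nabla\phi_k\rangle,\qquad\mathcal E_\Gamma(v,\phi)=\sum_{j<k}\int_{\Gamma_{jk}}\frac{(v_j-v_k)(\phi_j-\phi_k)}{|T_j-T_k|}\,p\,d\sigma.$$
Inside each cell, this is the operator $E$ of Manole et al. (2023). The conormal derivative of $v_k$ vanishes on $\partial\Omega$, and equals $p(v_j-v_k)/|T_j-T_k|$ on $\Gamma_{jk}$.

For $z=(k,x)$ and $h>0$, write $\langle\phi\rangle_{z,h}=\operatorname{avg}_{\Omega_k\cap B(x,h)}\phi_k$. The averaged Green's function $G_{z,h}\in H^1(\mathcal X)$ is defined by
$$\mathcal E(G_{z,h},\phi)=\langle\phi\rangle_{z,h}-\int\phi\,d\mu\quad\text{for all }\phi\in H^1(\mathcal X),\qquad\int G_{z,h}\,d\mu=0.\tag{3}$$
It exists and is continuous on $\mathcal X$, by Lemma 6 below.

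**Theorem 2.** *Let $d\ge2$ and $\kappa\in(0,1)$. There exist $C,\ell_0,h_0>0$ such that, if $\hat Q$ is $\ell$-close to $Q$ with $0<\ell\le\ell_0$, then*
$$\|u\|_{L^\infty(\mathcal X)}\le C\ell,\qquad\max_k\|\nabla u_k\|_{L^\infty(\Omega_k+B(0,\ell))}\le C\ell^{1-\kappa},$$
*and, for every $h\in[\ell^{1-\kappa},h_0]$,*
$$\sup_{z\in\mathcal X}\Big|u(z)-\int G_{z,h}\,d(\hat\mu-\mu)\Big|\le Ch^{2-\kappa}.\tag{4}$$

No regularity is required of $\hat Q$. Some averaging is necessary in (4), because the Green's function is infinite at its pole and $\hat\mu$ may have atoms.

### 2.2. Uniform Convergence Rate

We now take $\hat Q$ to be the empirical measure $Q_n$ of i.i.d. observations $Y_1,\dots,Y_n\sim Q$, and add a subscript $n$ to the objects above. They may be defined arbitrarily when some component contains no observation.

**Proposition 3.** *For every $\kappa>0$, we have $\max_k\|\nabla\hat\varphi_{n,k}-T_k\|_{L^\infty(\Omega_k)}=O_p(n^{-1/d+\kappa})$, and*
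$$\|u_n\|_{L^\infty(\mathcal X)}+d_H(\hat\Gamma_n,\Gamma)+\|\hat T_n-T_0\|_{L^2(P)}^2=\begin{cases}O_p(n^{-1/2}),&d\le3,\\O_p(n^{-2/d+\kappa}),&d\ge4.\end{cases}$$

These estimators can be computed without knowing the components of $Q$. With probability tending to one, linking observations at distance at most $1/\log n$ recovers the clusters. Moreover, $\hat\Gamma_n\cap\Omega$ is then exactly the set where $\hat T_n$ jumps by more than $1/\log n$.

### 2.3. Functional Central Limit Theorem

For $x\in\Gamma_{jk}$, let $\mathbf n(x)=(T_k-T_j)(x)/|T_k-T_j|(x)$ be the normal pointing toward $\Omega_k$. Let $\hat t_{jk}(x)$ be the zero of
$$t\mapsto(\hat\varphi_k-\hat\varphi_j)(x+t\,\mathbf n(x))$$
which is closest to the origin. We shall see that, with probability tending to one, it exists and is continuous in $x$. Outside a shrinking neighborhood of the junction set $Z$, the set $\hat\Gamma_n$ is then the union of the graphs $\{x+\hat t_{n,jk}(x)\mathbf n(x)\}$.

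When $d\le3$, the functions $G_{z,h}$ converge in $L^2(\mu)$ as $h\to0$ to limits $G_z$. Let $\mathbb U$ be the centered Gaussian field on $\mathcal X$ with covariance $\int G_zG_{z'}\,d\mu$. Our main result is the following.

**Theorem 4.** *Let $d\in\{2,3\}$. Then $\mathbb U$ has a continuous version, and the following limits hold jointly.*

*(i) $\sqrt n\,u_n\overset{w}{\longrightarrow}\mathbb U$ in $C(\mathcal X)$.*

*(ii) For all $j<k$,*
$$\sqrt n\,\hat t_{n,jk}\overset{w}{\longrightarrow}\mathbb Z_{jk}:=\frac{\mathbb U_j-\mathbb U_k}{|T_j-T_k|}\quad\text{in }C(\Gamma_{jk}),$$
*and $\mathbb Z_{jk}(x)$ has positive variance for every $x\in\Gamma_{jk}$.*

*(iii)* $\displaystyle\sqrt n\,\|\hat T_n-T_0\|^2_{L^2(P)}\overset{w}{\longrightarrow}\sum_{j<k}\int_{\Gamma_{jk}}|T_j-T_k|^2\,|\mathbb Z_{jk}|\,p\,d\sigma.$

*Furthermore, if $u_n^\flat$ is computed from a nonparametric bootstrap sample, then the conditional law of $\sqrt n(u_n^\flat-u_n)$ converges in probability to the law of $\mathbb U$.*

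The splitting into branches is essential in (i). Since $\mathbb U$ jumps across $\Gamma$, it cannot be a uniform limit of the continuous functions $\sqrt n(\hat\varphi_n-\varphi_0)$.

The theorem gives confidence bands for the discontinuity. For example, let $K=2$, and let $\hat c_n$ be the bootstrap $(1-\alpha)$-quantile of $\sup_{\hat\Gamma_n}|\hat\varphi^\flat_{n,1}-\hat\varphi^\flat_{n,2}|$. Then
$$\mathbb P\Big(\Gamma\subset\{x\in\bar\Omega:|\hat\varphi_{n,1}(x)-\hat\varphi_{n,2}(x)|\le\hat c_n\}\Big)\longrightarrow1-\alpha,\tag{5}$$
and this band has width $O_p(n^{-1/2})$.

### 2.4. Minimax Rates

Fix $s\ge1$ and $C^\infty$ branches $\bar\varphi_1,\dots,\bar\varphi_K$ satisfying Condition A. For a small fixed radius $c_0>0$, let
$$\mathcal M=\big\{(\varphi_k):\ \|\varphi_k-\bar\varphi_k\|_{C^{s+2}(\mathbb R^d)}\le c_0\text{ for all }k\big\}.$$
The interfaces, the target density and the support of the target all vary over this class.

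**Theorem 5.** *Let $d\ge2$ and $a_n=n^{-(s+2)/(2s+\max\{d,4\})}$. Let the loss $\mathsf L$ be either $d_H(\tilde\Gamma,\Gamma)$ or $\|\tilde T-T_0\|^2_{L^2(P)}$. For every $\kappa>0$,*
$$c\,a_n\le\inf\,\sup_{\mathcal M}\mathbb E\,\mathsf L\le C_\kappa\,n^\kappa a_n,$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

Thus the exponent $1/2$ of the semi-discrete problem remains attainable for continuous targets exactly when $d\le4$. In higher dimensions, no estimator locates $\Gamma$ at the rate $\sqrt n$ uniformly over $\mathcal M$.

## 3. The Linearized Operator

All constants in this section, and in Section 4.1, are uniform under the perturbations of Lemma 1(iv).

### 3.1. Solvability

We use the following theorem of Geng and Shen (2010). Let $V$ be bounded and convex, $1<m<\infty$, and $F\in W^{1,m'}(V)^*$ with $F(1)=0$. Then the Neumann problem $\int_V\langle\nabla v,\nabla\phi\rangle=F(\phi)$ has a solution in $W^{1,m}(V)$, unique up to constants, and $\|\nabla v\|_{L^m}\le C\|F\|$. The constant depends only on $d$, $m$, and the diameter and Lipschitz character of $V$.

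**Lemma 6.** *Let $1<m<\infty$. For every $F\in W^{1,m'}(\mathcal X)^*$ with $F(1)=0$, there is a unique $v\in W^{1,m}(\mathcal X)$ with $\mathcal E(v,\cdot)=F$ and $\int v\,d\mu=0$. For all $v\in W^{1,m}(\mathcal X)$,*
$$\|v\|_{W^{1,m}}\lesssim\|\mathcal E(v,\cdot)\|_{(W^{1,m'})^*}+\Big|\int v\,d\mu\Big|.\tag{6}$$

*Proof.* By the Poincaré and trace inequalities, $\mathcal E_0(v,v)$ controls the deviation of $v_k$ from its mean, both in $\Omega_k$ and on its boundary. The form $\mathcal E_\Gamma$ then controls the difference of the means across every face of positive area. These faces connect all the cells, because $\Omega\setminus Z$ is connected. Hence $\mathcal E$ is coercive modulo constants, which settles $m=2$.

Let $m>2$. By Lemma 1(i), a shear $(x',x_d)\mapsto(x',x_d+C|x'|^2)$ makes $\Omega_k$ coincide with a bounded convex domain near any given boundary point. A further linear map makes the coefficient matrix equal to $I$ at that point. On a small ball, the coefficient is then close to $I$, and we extend it by $I$ outside the ball. The theorem of Geng and Shen and a Neumann series solve this modified problem in $W^{1,m}$ and $H^1$ simultaneously. Interior points are treated in the same way.

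Apply this to $v_k$ multiplied by a partition of unity. Suppose that $v\in W^{1,m_1}$, where $2\le m_1<m_2\le m$ and $1/m_2>1/m_1-1/d$. By the Sobolev and trace embeddings, the cutoff terms and $\mathcal E_\Gamma(v,\cdot)$ have norm $O(\|v\|_{W^{1,m_1}})$ in $(W^{1,m_2'})^*$. Thus $v\in W^{1,m_2}$, with the corresponding bound. Finitely many steps reach $m$. The case $m<2$ follows by duality, since $\mathcal E$ is symmetric. ∎

### 3.2. Bounds on the Green's Function

Fix $z=(k_0,x_0)$ and a small $h>0$, and write $G=G_{z,h}$. Set $R(y)=h+|y-x_0|$. On and near the cell $\Omega_k$, set $\rho(y)=\min\{R(y),\operatorname{dist}(y,\partial\Omega_k)\}$.

**Lemma 7.** *For every $m<\infty$, uniformly in $z$ and $h$,*
$$\|R^{d-2}G\|_{L^m}+\|R^{d-1}\nabla G\|_{L^m}+\|R^{d-1}\rho\,\nabla^2G\|_{L^m}\lesssim1.\tag{7}$$
*If $z'=(k_0,x_0')$ lies in the same cell, then*
$$\|G_{z,h}\|_{W^{1,1}}\lesssim1,\qquad\|G_{z,h}-G_{z',h}\|_{W^{1,1}}\lesssim(h+|x_0-x_0'|)^{1-\kappa}.\tag{8}$$

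*Proof.* Let $m_j=d/(d-1-j+\kappa)$ for $0\le j\le d-1$. Since $m_0'>d$, the right side of (3) is bounded on $W^{1,m_0'}$, so $\|G\|_{W^{1,m_0}}\lesssim1$. The second bound in (8) follows in the same way from the embedding $W^{1,d/\kappa}\subset C^{1-\kappa}$.

We show by induction on $j$ that
$$\|R^jG\|_{W^{1,m_j}}+\|R^j\nabla G\|_{L^{m_j}}\lesssim1.$$
The weight $R$ is the same on both sides of each interface, so it commutes with $\mathcal E_\Gamma$. Hence
$$\mathcal E(R^{j+1}G,\phi)=\mathcal E(G,R^{j+1}\phi)+(j+1)\sum_k\int_{\Omega_k}R^j\langle A_k\nabla R,\ G\nabla\phi-\phi\nabla G\rangle.$$
The source in (3) has a density $g$ with $|g|\lesssim1+h^{-d}1_{B(x_0,h)}$, so $\|R^{j+1}g\|_{L^{m_j}}\lesssim1$. Sobolev's inequality gives $\|R^jG\|_{L^{m_{j+1}}}\lesssim1$, and also $L^{m_j}\subset(W^{1,m_{j+1}'})^*$. The right side is therefore a bounded functional on $W^{1,m_{j+1}'}$. Now (6) and the product rule complete the induction. Since $m_{d-1}=d/\kappa$ is arbitrarily large, this bounds the first two terms of (7).

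The coefficient $A_k$ is Lipschitz. The interior $W^{2,m}$ estimate (Gilbarg and Trudinger, 2001, Theorem 9.11) and Poincaré's inequality give, with $r=\rho(y)/4$,
$$r\|\nabla^2G\|_{L^m(B(y,r))}\lesssim\|\nabla G\|_{L^m(B(y,2r))}+r\|g\|_{L^m(B(y,2r))}.$$
Multiply by $R(y)^{d-1}$, and sum the $m$-th powers over a Whitney cover. Since $R^d|g|\lesssim1$, this bounds the third term. ∎

The function $G$ need not be twice differentiable up to the corners, so we regularize it. Let $\vartheta$ be a smooth radial probability density, positive exactly on $B(0,1)$, and let $\vartheta_\epsilon=\epsilon^{-d}\vartheta(\cdot/\epsilon)$. For $v\in W^{1,1}(\mathcal X)$, define
$$(\mathsf S_\epsilon v)_k=\frac{\vartheta_\epsilon\star(v_k1_{\Omega_k})}{\vartheta_\epsilon\star1_{\Omega_k}}\qquad\text{on }N_k:=\Omega_k+B(0,\epsilon/2).$$
The denominator is bounded below, and constants are preserved. Poincaré's inequality thus gives
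$$|\nabla(\mathsf S_\epsilon v)_k(y)|+\epsilon|\nabla^2(\mathsf S_\epsilon v)_k(y)|\lesssim\operatorname{avg}_{\Omega_k\cap B(y,C\epsilon)}|\nabla v_k|.\tag{9}$$
For $\epsilon\le r\le h$, let $\Theta_r=\epsilon^{-\kappa}R^{1-d}/(\rho+r)$. This function varies by a bounded factor on balls of radius $O(r)$.

**Lemma 8.** *Let $\epsilon\le h$ and $f=\mathsf S_\epsilon G$. On $N_k$,*
$$|f_k|\lesssim\epsilon^{-\kappa}R^{2-d},\qquad|\nabla f_k|\lesssim\epsilon^{-\kappa}R^{1-d},\qquad|\nabla^2f_k|\lesssim\Theta_\epsilon.\tag{10}$$
*For $y\in\bar\Omega_k$,*
$$|f-G|(y)\lesssim\epsilon^2\Theta_\epsilon(y),\qquad\big(\operatorname{avg}_{\Omega_k\cap B(y,\epsilon)}|\nabla(f-G)|^2\big)^{1/2}\lesssim\epsilon\,\Theta_\epsilon(y).\tag{11}$$
*Finally,*
$$\int_{N_k}\Theta_\epsilon\lesssim\epsilon^{-\kappa}\log^2(1/\epsilon),\qquad\Theta_h\le\Theta_\epsilon\le\frac h\epsilon\Theta_h,\qquad\operatorname{avg}_{B(y,2h)}\Theta_\epsilon^2\lesssim\frac h\epsilon\Theta_h(y)^2.\tag{12}$$

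*Proof.* Apply (7) with $m=d/\kappa$. On balls of radius $C\epsilon$, the $L^m$ averages of $G$ and $\nabla G$ are $O(\epsilon^{-\kappa}R^{2-d})$ and $O(\epsilon^{-\kappa}R^{1-d})$. Together with (9) and Morrey's inequality, this proves the first two bounds in (10) everywhere, and the rest of (10)–(11) where $\rho\le C\epsilon$.

Elsewhere $f=\vartheta_\epsilon\star G$, and the $L^m$ average of $\nabla^2G$ is $O(\Theta_\epsilon)$. The remaining bounds follow there because $\vartheta_\epsilon$ reproduces affine functions.

For (12), use $(\rho+\epsilon)^{-1}\le R^{-1}+(\operatorname{dist}(\cdot,\partial\Omega_k)+\epsilon)^{-1}$. In a ball of radius $r$, the points within $t\le r$ of $\partial\Omega_k$ have volume $O(tr^{d-1})$. Integration in $t$ gives the last bound. It also gives the first, after summing over dyadic values of $R$. The middle bound is immediate. ∎

## 4. Quantitative Linearization

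### 4.1. Perturbations of the Branches

Let $\hat\varphi_k=\varphi_k+u_k$ be any locally Lipschitz functions, let $\hat\varphi=\max_k\hat\varphi_k$, and use the notation (2). Fix a large constant $C_0$, and put $\Omega_k^+=\Omega_k+B(0,C_0\eta)$. We call this family a *perturbation of size $\eta$* if, for all $k$,
$$\hat\Omega_k\subset\{\gamma_k\le4\eta\}\qquad\text{and}\qquad|u_k|\le2\eta\ \text{ on }\Omega_k^+.\tag{13}$$
By Lemma 1(i), $\hat\Omega_k\subset\Omega_k^+$. Define $\nu_k=P|_{\hat\Omega_k}$ and
$$\delta=\max_k\|\nabla u_k\|_{L^\infty(\Omega_k^+)},\qquad e(r)^2=\max_k\sup_{x\in\mathbb R^d}\ r^{-d}\int_{\Omega_k^+\cap B(x,r)}|\nabla u_k|^2.$$
We first describe the motion of the interface.

**Lemma 9.** *Consider a perturbation of size $\eta$, with $\eta+\delta$ small.*

*(i) The set $\hat\Omega_k\triangle\Omega_k$ lies within $C\eta$ of $\partial\Omega_k$, and $d_H(\hat\Gamma,\Gamma)\lesssim\eta$. This uses only the first condition in (13).*

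*(ii) Uniformly on $\Gamma_{jk}$, we have $\hat t_{jk}=(u_j-u_k)/|T_j-T_k|+O(\eta(\eta+\delta))$.*

*(iii) If $\eta\le h$, and $|f_k|\le R^{2-d}$ and $|\nabla f_k|\le R^{1-d}$ on $\Omega_k^+$, then*
$$\Big|\sum_k\int f_k\,d(\nu_k-\mu_k)-\mathcal E_\Gamma(u,f)\Big|\lesssim\eta(\eta+\delta)\log(1/h).$$

*(iv)* $\displaystyle\|\hat T-T_0\|^2_{L^2(P)}=\sum_{j<k}\int_{\Gamma_{jk}}|T_j-T_k|\,|u_j-u_k|\,p\,d\sigma+O((\eta+\delta)^2).$

*Proof.* Each $\hat\Omega_j$ lies within $C\eta$ of $\Omega_j$, and these closed sets cover $\bar\Omega$. This proves the first assertion of (i). A point of $\hat\Gamma$ is within $C\eta$ of two cells, and hence of $\Gamma$. Conversely, a point of $\Gamma_{jk}$ is within $C\eta$ of a point belonging only to $\hat\Omega_j$ and of a point belonging only to $\hat\Omega_k$. The segment between them meets $\hat\Gamma$.

For $\xi\in\Gamma_{jk}$, consider the fiber $\{\xi+t\mathbf n(\xi):|t|\le L\eta\}$, where $L<C_0$ is a large constant. Along it,
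$$(\hat\varphi_k-\hat\varphi_j)(\xi+t\mathbf n)=|T_k-T_j|(\xi)\,t+(u_k-u_j)(\xi)+O(\eta(\eta+\delta)).$$
The left side is strictly increasing in $t$, because $\delta$ is small, and it changes sign. This proves (ii), and the continuity of $\hat t_{jk}$.

Let $\mathcal B$ be the set of points satisfying either alternative of Lemma 1(iii) with $t=C_2\eta$, where $C_2$ is much larger than $L$. Call a fiber *good* if it meets $\bar\Omega\setminus\mathcal B$. A good fiber over $\Gamma_{jk}$ lies in $\Omega$, and all gaps other than $\gamma_j,\gamma_k$ exceed $C_2\eta/2$ on it. Good fibers are therefore disjoint. On each of them, the points which change cell are exactly those with $t$ between $0$ and $\hat t_{jk}(\xi)$. Every other point which changes cell lies in $\mathcal B$.

Normal coordinates have Jacobian $1+O(\eta)$. By (ii), a good fiber contributes
$$\frac{(u_j-u_k)(f_j-f_k)\,p}{|T_j-T_k|}(\xi)+O\big(\eta(\eta+\delta)R(\xi)^{1-d}\big)$$
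per unit area to the sum in (iii). The errors are summable, since $\int_\Gamma R^{1-d}d\sigma\lesssim\log(1/h)$.

By Lemma 1(iii), for $r\ge\eta$ the set $\mathcal B\cap B(x_0,r)$ is covered by $O((r/\eta)^{d-2})$ balls of radius $\eta$. Consequently
$$\int_{\mathcal B}R^{2-d}+\eta\int_{\Gamma\cap\mathcal B}R^{2-d}\,d\sigma\lesssim\eta^2\log(1/h).$$
This bounds the remaining contributions to both terms of (iii).

For (iv), we have $|\hat T-T_0|\le\delta$ at points which do not change cell. At those which do, $|\hat T-T_0|^2=|T_j-T_k|^2(\xi)+O(\eta+\delta)$ on a good fiber. Integrate along the fibers as before, using $|\mathcal B|+\eta\,\sigma(\Gamma\cap\mathcal B)\lesssim\eta^2$. ∎

Let $y_k=T_k^{-1}\circ\nabla\hat\varphi_k$ and $\hat\mu_k=y_{k\#}\nu_k$. For Brenier potentials, this agrees with the notation of Section 2.1. Note that $|y_k(x)-x|\asymp|\nabla u_k(x)|$. The next lemma is a weak linearization, whose error involves the local energy $e(h)$.

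**Lemma 10.** *Consider a perturbation of size $\eta$ with $\int u\,d\mu=0$. Suppose that $C_1(\eta+\delta)\le\epsilon\le h$, where $C_1$ is large and $h$ is small. Then, for $f=\mathsf S_\epsilon G_{z,h}$,*
$$\Big|\langle u\rangle_{z,h}-\int f\,d(\hat\mu-\mu)\Big|\lesssim\epsilon^{-\kappa}\Big(\frac h\epsilon\,e(h)^2+\sqrt{\epsilon h}\,e(h)+\eta\epsilon\Big).\tag{14}$$
*In particular, when $\epsilon=h$,*
$$\Big|u(z)-\int f\,d(\hat\mu-\mu)\Big|\lesssim h^{2-\kappa}.\tag{15}$$

*Proof.* By (3), $\langle u\rangle_{z,h}=\mathcal E(u,G)$. On the other hand,
$$\int f\,d(\hat\mu-\mu)=\sum_k\int\big[f_k(y_k(x))-f_k(x)\big]d\nu_k(x)+\sum_k\int f_k\,d(\nu_k-\mu_k).$$
By Lemma 9(iii) and (10), the second sum is $\mathcal E_\Gamma(u,f)+O(\eta\epsilon^{1-\kappa})$. By the trace inequality and (11)–(12),
$$|\mathcal E_\Gamma(u,f-G)|\lesssim\eta\|f-G\|_{W^{1,1}}\lesssim\eta\epsilon^{1-\kappa}.$$

In the first sum, $y_k(x)=x+(\nabla^2\varphi_k(x))^{-1}\nabla u_k(x)+O(|\nabla u_k(x)|^2)$, and the segment from $x$ to $y_k(x)$ lies in $N_k$. By Taylor's formula and (10), the $k$-th term is
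$$\int_{\hat\Omega_k}\langle A_k\nabla u_k,\nabla f_k\rangle+O\Big(\int_{\Omega_k^+}\Theta_\epsilon|\nabla u_k|^2\Big).$$
Cover $\Omega_k^+$ by balls $B(x_i,h)$ with bounded overlap and centers in $\bar\Omega_k$. By (12), $\sum_ih^d\Theta_h(x_i)\lesssim\epsilon^{-\kappa}$. The Taylor remainder is therefore $O(\epsilon^{-\kappa}e(h)^2h/\epsilon)$.

Replacing $\hat\Omega_k$ by $\Omega_k$ costs at most $C\delta\epsilon^{-\kappa}$ times the integral of $R^{1-d}$ over a layer of width $C\eta$. This is $O(\eta\epsilon^{1-\kappa})$.

It remains to replace $f$ by $G$. On each ball of the cover, the Cauchy–Schwarz inequality and (11)–(12) give
$$\int_{\Omega_k\cap B(x_i,h)}|\nabla u_k|\,|\nabla(f-G)|\lesssim h^d\,e(h)\sqrt{\epsilon h}\;\Theta_h(x_i).$$
Summing over $i$ proves (14). Finally, (15) follows from $e(h)\lesssim\delta\le h$ and $|u(z)-\langle u\rangle_{z,h}|\lesssim h\delta$. ∎

### 4.2. Proof of Theorem 2

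Let $\hat Q$ be $\ell$-close to $Q$. Put $J=\|u\|_{L^\infty(\mathcal X)}$ and $\eta=\ell+J$. With $\varphi_k^*$ the Legendre transform, define
$$B_k(x,y)=\varphi_k(x)-\varphi_k(y)-\langle T_k(y),x-y\rangle\asymp|x-y|^2,\qquad w_k=(\varphi_k^*-\hat\psi)\circ T_k.$$
The definitions of $\hat\varphi_k$ and $\hat\psi$ become
$$u_k(x)=\max_{y\in\operatorname{supp}\hat\mu_k}\{w_k(y)-B_k(x,y)\},\qquad w_k(y)=\min_{x\in\bar\Omega}\{(\hat\varphi-\varphi_0)(x)+\gamma_k(x)+B_k(x,y)\}.\tag{16}$$
For almost every $x$, the maximum is attained at $y_k(x)$.

We first check that $J\to0$ as $\ell\to0$. The potentials $\hat\varphi$ are convex and uniformly Lipschitz. By compactness and uniqueness of the Brenier map, they converge to $\varphi_0$ uniformly on $\bar\Omega$, modulo constants. Since $\operatorname{supp}\hat\mu_k$ is $\ell$-dense in $\Omega_k$, (16) gives $|u_k|\le\|\hat\varphi-\varphi_0\|_\infty+C\ell^2$ on $\Omega_k$, for any choice of the constant. The claim follows. We may thus assume that $\eta$ is small.

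Next we verify (13). Taking $x=y$ in the first formula of (16) shows that $w_k\le J$ on $\operatorname{supp}\hat\mu_k$, so $u_k\le J$ on all of $\mathbb R^d$. Also $\hat\varphi\ge\varphi_0-J$ on $\bar\Omega$. Hence
$$\hat\Omega_k\subset\{\gamma_k\le2J\}.\tag{17}$$
The second formula of (16) gives $w_k\ge-J$, and so $u_k\ge-J-C\eta^2\ge-2\eta$ on $\Omega_k^+$. We therefore have a perturbation of size $\eta$. Moreover $B_k(x,y_k(x))\le3\eta$ on $\Omega_k^+$, so that
$$\delta\lesssim\sqrt\eta.\tag{18}$$
This bound is too weak to be of use in (15). The main step is to improve it.

**Proposition 11.** *For every $\kappa>0$, we have $\delta\lesssim\eta^{1-\kappa}$ when $\eta$ is small.*

The proof is in the next subsection. We also record that, for $2\ell<\epsilon$, the coupling in the definition of closeness and (9) give
$$\Big|\int\mathsf S_\epsilon v\,d(\hat\mu-\mu)\Big|\lesssim\ell\,\|v\|_{W^{1,1}}.\tag{19}$$

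By Proposition 11, we may apply (15) with $h=\eta^{7/8}$ and $\kappa=1/8$. Together with (19) and (8), it gives $J\le C\ell+C(\ell+J)^{3/2}$. As $\ell+J$ is small, we get $J\lesssim\ell$. Hence $\eta\asymp\ell$, and the first two bounds of the theorem follow.

Now let $h\ge\ell^{1-\kappa}$. Proposition 11, with exponent $\kappa/2$, allows us to apply (15) again. By (11)–(12) and $\ell\le h$,
$$\int|f-G|\,d(\hat\mu+\mu)\lesssim h^2\int\Theta_h\,d(\hat\mu+\mu)\lesssim h^{2-\kappa}.$$
This proves (4). ∎

### 4.3. Displacement Bound: Proof of Proposition 11

We need two consequences of optimality. In their proofs we fix a cell and drop the index $k$ from functions and measures.

**Lemma 12.** *(i) If $e(r)\le r$, then $\delta\lesssim\eta+r\,(e(r)/r)^{2/(d+2)}$.*

*(ii) If $M\delta\le r$, then for all $x_0$,*
$$\int_{\Omega_k^+\cap B(x_0,r)}|\nabla u_k|^2\lesssim\eta^2r^d+\int_{\hat\Omega_k\cap B(x_0,2r)}|\nabla u_k|^2.$$

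*Proof.* Let $x\in\Omega_k^+$ be a point of differentiability, $y=y(x)\in\bar\Omega_k$, and $t=|y-x|$. We claim that either $t\le C\eta$, or
$$t\lesssim t^{-d}\int_{\hat\Omega_k\cap B(x,t)}|\nabla u|.\tag{20}$$

Since the branches have bounded Hessians, the gap $\gamma_k$ at the midpoint of two points of $\bar\Omega_k$ is at most a constant times their squared distance. By Lemma 1(i) and (18), the midpoint $\bar x$ of $x$ and $y$ is therefore within $C\eta$ of $\Omega_k$. Fix a small $c>0$. If $t/\eta$ is large, Lemma 9(i) shows that $|\hat\Omega_k\cap B(\bar x,ct)|\gtrsim t^d$.

For almost every $x'\in B(\bar x,ct)$, monotonicity of $\nabla\hat\varphi_k$ gives
$$\langle\nabla u(x'),x'-x\rangle\ge\langle T_k(y)-T_k(x'),x'-x\rangle\ge\frac{t^2}{4M}-Cct^2\gtrsim t^2.$$
Thus $|\nabla u(x')|\gtrsim t$, which proves (20).

If $t\le r$, then (20) implies $t^{d+2}\lesssim r^de(r)^2$. If $t>r$, it implies $t\lesssim e(r)$. This proves (i). In (ii) we have $t\le r$, so the claim follows from (20) and the Hardy–Littlewood maximal inequality. ∎

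The second consequence is a nonlinear Caccioppoli inequality. Define
$$\omega(r)^2=\max_k\sup_{x_0}\inf_{a\in\mathbb R}\ r^{-d-2}\int_{\Omega_k^+\cap B(x_0,5r)}|u_k-a|^2.$$

**Lemma 13.** *If $M\delta+\eta\le r\le1$, then $e(r)\lesssim\eta+\omega(r)$.*

*Proof.* Let $0\le\chi\le1$ equal one on $B(x_0,3r)$, vanish outside $B(x_0,4r)$, and satisfy $|\nabla\chi|\lesssim1/r$. Let $U=\Omega_k^+\cap B(x_0,5r)$. Subtract the optimal constant $a$ from both $u$ and $w$. Since $B(x,y(x))=w(y(x))-u(x)$ and $y_\#\nu=\hat\mu$,
$$\int_{\hat\Omega_k\cap B(x_0,2r)}|\nabla u|^2\lesssim\int\chi(y(x))B(x,y(x))\,d\nu(x)=\int\chi w\,d\hat\mu-\int\chi(y(x))u(x)\,d\nu(x).$$
By (16), $w(y)\le u(x')+C\ell^2$ whenever $y\in\operatorname{supp}\hat\mu$ and $|x'-y|\le\ell$. Integrating this against the coupling of $\lambda_k\mu$ and $\hat\mu$ gives
$$\int\chi w\,d\hat\mu\le\int\chi u\,d\mu+C\ell^2r^d+\frac{C\ell}r\int_U|u|.$$
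Also,
$$\int\chi(y(x))u(x)\,d\nu(x)\ge\int\chi u\,d\nu-\frac Cr\int_U|u||\nabla u|.$$
Finally, Lemma 9(i) and (1) give $|\int\chi u\,d(\mu-\nu)|\lesssim\eta\|\chi u\|_{W^{1,1}(\Omega_k^+)}$.

Combine these bounds with Lemma 12(ii), and take the supremum over $k$ and $x_0$. We obtain
$$e(r)^2\lesssim\eta^2+\eta\,e(r)+(\eta+e(r))\,\omega(r),$$
and Young's inequality concludes the proof. ∎

*Proof of Proposition 11.* We claim that there is $r_0>0$, depending on $\kappa$, such that for $r\le r_0$,
$$\eta\le r^{1+\kappa}\ \text{ and }\ e(r)\le r^{1+\kappa/2}\quad\Longrightarrow\quad e(r)\le r^{1+3\kappa/4}.\tag{21}$$

Assume the left side. Lemma 12(i) gives $\eta+\delta\lesssim r^{1+\kappa/(d+2)}$. Let $\theta$ be a small constant, to be chosen, and set
$$h=\theta r,\qquad\epsilon=r^{1+\kappa/(2d+4)}.$$
Then $C_1(\eta+\delta)\le\epsilon\le h$ if $r_0$ is small in terms of $\theta$. Also $e(h)\le\theta^{-d/2}e(r)$.

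Let $z,z'$ lie in the same cell, at distance at most $12r$. Apply (14) to both points, and bound the difference of the linear terms by (19) and (8). We use these bounds with the exponent $\kappa'=\kappa/(10d+20)$, for which $\epsilon^{-\kappa'}\le r^{-2\kappa'}$. The result is
$$\frac{|\langle u\rangle_{z,h}-\langle u\rangle_{z',h}|}r\le C_\theta\,r^{-2\kappa'}\Big(\frac{e(r)^2}\epsilon+\sqrt{\frac\epsilon r}\,e(r)+\eta\Big)\le C_\theta\big(r^ce(r)+\eta r^{-\kappa/8}\big),$$
for some $c>0$ depending on $\kappa$ and $d$.

Cover $\Omega_k^+\cap B(x_0,5r)$ by balls of radius $h$ whose centers lie in $\bar\Omega_k$ and are $h/2$-separated. On each ball, compare $u_k$ to its average by Poincaré's inequality. Summing, and using the last display, gives
$$\omega(r)\le C\theta\,e(r)+C_\theta\big(r^ce(r)+\eta r^{-\kappa/8}\big),$$
where $C$ does not depend on $\theta$. Insert this into Lemma 13. Choosing first $\theta$ and then $r_0$ small, we absorb the terms containing $e(r)$ and obtain $e(r)\le\eta r^{-\kappa/4}$. This proves (21).

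By (18), the left side of (21) holds at $r=r_0$ when $\eta$ is small. We have $e(r/2)\le2^{d/2}e(r)$, so for $r_0$ small the conclusion of (21) implies $e(r/2)\le(r/2)^{1+\kappa/2}$. We can therefore halve $r$ for as long as $\eta\le r^{1+\kappa}$. At the last such scale, $r\asymp\eta^{1/(1+\kappa)}$ and $e(r)\le r$. Lemma 12(i) then gives $\delta\lesssim r\lesssim\eta^{1-\kappa}$. ∎

## 5. Proofs of Main Results

We use Theorem 1.1 of García Trillos and Slepčev (2015). On a bounded connected Lipschitz domain, with density bounded above and below, the $W_\infty$ error of the empirical measure of $N$ points is $O_p((\log N)^{3/4}N^{-1/2})$ for $d=2$, and $O_p((\log N/N)^{1/d})$ for $d\ge3$.

Apply this in each cell, conditionally on the cluster sizes. Since $\lambda_k=1+O_p(n^{-1/2})$, the measure $Q_n$ is $\ell_n$-close to $Q$ with probability tending to one, where
$$\ell_n=n^{-1/d}\log n.$$
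Note that $\hat\mu_n$ is the empirical measure of $n$ independent draws from $\mu$.

### 5.1. Proof of Theorem 4

**Step 1: Continuity of the Green's function.** For $d\le3$, we have $L^2\subset(W^{1,6/5})^*$ and $W^{1,6}\subset C^{1/2}$. Given $g\in L^2(\mu)$ with mean zero, let $v_g$ be the mean-zero solution of $\mathcal E(v_g,\phi)=\int g\phi\,d\mu$. Lemma 6 and the symmetry of $\mathcal E$ give
$$\|v_g\|_{C^{1/2}(\mathcal X)}\lesssim\|g\|_{L^2},\qquad\int G_{z,h}\,g\,d\mu=\langle v_g\rangle_{z,h}.\tag{22}$$
Hence $G_{z,h}$ converges in $L^2(\mu)$ to the mean-zero function $G_z$ which represents $g\mapsto v_g(z)$.

Let $z,z'$ lie in the same cell, at distance $t$. The two averaging densities differ by $O(\min\{1,t/h\})$ in $L^1$, and by $O(h^{-d/2}\min\{1,t/h\}^{1/2})$ in $L^2$. Thus (22) yields
$$\|G_{z,h}-G_{z',h}\|_{L^2}\lesssim t^{1/2},\qquad\|G_{z,h}-G_{z',h}\|_{L^\infty}\lesssim h^{-7/4}t^{1/4}.\tag{23}$$

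**Step 2: The linear term.** Take $h=n^{-2/7}$, and let $X_n(z)=\sqrt n\int G_{z,h}\,d(\hat\mu_n-\mu)$. For $\kappa$ small, we have $h\ge\ell_n^{1-\kappa}$ eventually, and $h^{2-\kappa}=o(n^{-1/2})$. Theorem 2 gives
$$\|\sqrt n\,u_n-X_n\|_{L^\infty(\mathcal X)}=o_p(1).\tag{24}$$
For any $g$ and $m\ge2$, Rosenthal's inequality implies
$$\mathbb E\Big|\sqrt n\int g\,d(\hat\mu_n-\mu)\Big|^m\lesssim\big(\|g\|_{L^2}+n^{-1/2}\|g\|_{L^\infty}\big)^m.\tag{25}$$
Since $h^{-7/4}=\sqrt n$, (23) gives $\mathbb E|X_n(z)-X_n(z')|^m\lesssim t^{m/4}$.

The finite-dimensional distributions of $X_n$ converge to those of $\mathbb U$, because $G_{z,h}\to G_z$ in $L^2(\mu)$. Kolmogorov's criterion, with $m>4d$, gives tightness in $C(\mathcal X)$. This proves (i).

**Step 3: The interface and the loss.** In Section 4.2 we found $\eta+\delta\lesssim\ell_n^{1-\kappa}$, so $(\eta+\delta)^2=o(n^{-1/2})$. The limits in (ii) and (iii) follow from (i) and Lemma 9(ii), (iv).

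If $\mathbb Z_{jk}(x)$ had zero variance, every $v_g$ would take the same value at $(j,x)$ and $(k,x)$. By Lemma 6, the $v_g$ are dense among mean-zero elements of $W^{1,6}(\mathcal X)$. This space contains the centered indicator of the $j$-th cell, which is a contradiction.

**Step 4: The bootstrap.** Condition on the data and on the resampled cluster sizes. Draws from the normalization of $\hat\mu_{n,k}$ can be coupled, within distance $o_p(\ell_n)$, to independent draws from the normalization of $\mu_k$. The bootstrap measure is therefore also $\ell_n$-close to $Q$ with probability tending to one. Applying Theorem 2 to it, and subtracting (24), gives
$$\sqrt n(u_n^\flat-u_n)(z)=\sqrt n\int G_{z,h}\,d(\hat\mu_n^\flat-\hat\mu_n)+o_p(1),$$
uniformly in $z$.

The bound (25) also holds for the bootstrap process. Indeed, apply Rosenthal's inequality conditionally, and then again to $\int g^2d\hat\mu_n$. The process is thus unconditionally tight, and hence conditionally tight in probability. At finitely many points we may replace $G_{z,h}$ by $G_z$, and apply the bootstrap central limit theorem for sample means. This completes the proof. ∎

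To deduce (5), note that $\hat\varphi_{n,1}-\hat\varphi_{n,2}=u_{n,1}-u_{n,2}$ on $\Gamma$. On $\hat\Gamma_n$, we have
$$\hat\varphi^\flat_{n,1}-\hat\varphi^\flat_{n,2}=(u_n^\flat-u_n)_1-(u_n^\flat-u_n)_2.$$
By (17) and Lemma 9(i), $d_H(\hat\Gamma_n,\Gamma)=O_p(n^{-1/2})$. The gradient bound of Theorem 2 thus allows us to replace $\hat\Gamma_n$ by $\Gamma$ in the supremum of the right side, with error $o_p(n^{-1/2})$. Finally, $\sup_\Gamma|\mathbb U_1-\mathbb U_2|$ has a continuous law, being the norm of a nonzero centered Gaussian element.

### 5.2. Proof of Proposition 3

The gradient bound is part of Theorem 2. By (17) and Lemma 9,
$$d_H(\hat\Gamma_n,\Gamma)+\|\hat T_n-T_0\|^2_{L^2(P)}\lesssim\|u_n\|_\infty+\ell_n^{2-\kappa}.$$
The case $d\le3$ follows from Theorem 4.

For $d\ge4$, take $h=\ell_n^{1-\kappa}$. By (7) and the Hölder and Morrey inequalities, $\|G_{z,h}\|_{L^2}\lesssim h^{2-d/2-\kappa}$ and $\|G_{z,h}\|_{L^\infty}\lesssim h^{2-d-\kappa}$. Since $nh^d\ge\log n$, Bernstein's inequality shows that the linear term in (4) is $O_p(h^{2-\kappa})$, uniformly over a $1/n$-net of $\mathcal X$. The gradient bound on $u_n$ extends the resulting estimate from the net to $\mathcal X$. ∎

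### 5.3. Proof of Theorem 5: Upper Bound

Let $D=\max\{d,4\}$ and $b=n^{-1/(2s+D)}$, so that $a_n=b^{s+2}$. For a signed measure $\tau$, set
$$\|\tau\|_b=\|\mathsf k_b\star\tau\|_{L^\infty(\mathbb R^d)},\qquad\mathsf k_b=(1-\Delta)^{-1}\vartheta_b.$$
Choose $(\tilde\varphi_k)\in\mathcal M$ whose target law $\tilde Q$ minimizes $\|\tilde Q-Q_n\|_b$ to within $1/n$. This can be done measurably, using a countable subset which is dense for local $C^2$ convergence. Then
$$\|\tilde Q-Q\|_b\le\zeta:=2\|Q_n-Q\|_b+1/n.$$

The standard bounds on the Bessel kernel give $\|\mathsf k_b\|_{L^2}\lesssim b^{2-D/2}\log n$ and $\|\mathsf k_b\|_{L^\infty}\lesssim b^{2-d}\log n$. The kernel decays exponentially, and its Lipschitz constant is polynomial in $n$. Bernstein's inequality on a net therefore gives
$$\mathbb E\zeta\lesssim a_n\log^2n.\tag{26}$$

The rest of the argument is deterministic. Let $u_k=\tilde\varphi_k-\varphi_k$, after subtracting a common constant so that $\int u\,d\mu=0$. Let $J=\|u\|_{L^\infty(\mathcal X)}$, which is $O(c_0)$ and may be assumed positive.

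Since $|\nabla u_k|\lesssim c_0$, Lemma 1(i) gives $u_k\le J+\gamma_k/2$ on $\bar\Omega$. Hence (13) holds with $\eta=J$. Interpolation between $L^\infty$ and $C^{s+2}$ on each cell gives
$$\eta+\delta\lesssim J^\theta,\qquad\theta=\frac{s+1}{s+2}\ge\frac23.$$
Apply (15) with $\epsilon=h=CJ^\theta$, at a point where $|u|=J$. We obtain
$$J\le\Big|\int f\,d(\hat\mu-\mu)\Big|+C\epsilon^{2-\kappa}.\tag{27}$$

We transfer $f$ to the target space. By Lemma 8 and Stein's extension theorem (Stein, 1970, Chapter VI), the restriction $f_k|_{\Omega_k}$ has an extension $\bar f_k$ with $\|\bar f_k\|_{W^{2,1}(\mathbb R^d)}\lesssim\epsilon^{-\kappa}$. The difference $f_k-\bar f_k$ vanishes on $\Omega_k$. Integrating twice along vertical lines in the Lipschitz charts gives
$$\int_{N_k}|f_k-\bar f_k|\lesssim\epsilon^2\int_{N_k}|\nabla^2(f_k-\bar f_k)|\lesssim\epsilon^{2-\kappa}.$$
Here $\hat\mu_k$ has a bounded density and is supported in $N_k$.

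Let $\phi=\sum_k\chi_k\cdot(\bar f_k\circ T_k^{-1})$, where the smooth cutoff $\chi_k$ equals one near $T_k(\bar\Omega_k)$ and vanishes near the other components. Then
$$\int f\,d(\hat\mu-\mu)=\int\phi\,d(\tilde Q-Q)+O(\epsilon^{2-\kappa}),\qquad\|\phi\|_{W^{2,1}}\lesssim\epsilon^{-\kappa}.$$
The smooth part of $\phi$ is controlled by the definition of the estimator:
$$\Big|\int\phi\star\vartheta_b\,d(\tilde Q-Q)\Big|\le\|(1-\Delta)\phi\|_{L^1}\|\tilde Q-Q\|_b\lesssim\epsilon^{-\kappa}\zeta.$$

The remainder $g=\phi-\phi\star\vartheta_b$ satisfies $\|g\|_{W^{1,1}}\lesssim b\epsilon^{-\kappa}$. We claim that $|\int g\,d(\tilde Q-Q)|\lesssim(\delta+\eta)\|g\|_{W^{1,1}}$. To see this, compare $g\circ\nabla\tilde\varphi_k$ with $g\circ T_k$ along the uniformly bi-Lipschitz maps $T_k+t\nabla u_k$, $0\le t\le1$. Then replace $\hat\Omega_k$ by $\Omega_k$, using Lemma 9(i) and (1).

Returning to (27), we have shown that for every $\kappa$,
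$$J^{1+\kappa}\le C_\kappa\big(\zeta+bJ^\theta+J^{4/3}\big).\tag{28}$$
For $\kappa=1/4$, the last term is absorbed because $c_0$ is small. This shows that $J\to0$ as $\zeta+b\to0$. The last term can thus be absorbed for every smaller $\kappa$, unless $\zeta+b$ exceeds a constant depending on $\kappa$. In either case, after renaming $\kappa$, we get
$$J\le C_\kappa(\zeta+b^{s+2})^{1-\kappa}.$$
By Lemma 9, both losses are $O(J+J^{2\theta})=O(J)$. The claim follows from (26) and Jensen's inequality. ∎

### 5.4. Proof of Theorem 5: Lower Bound

Moving the support of $Q$ would be easy to detect. We therefore move the interface while keeping this support fixed.

Choose a point of $\Omega$ at which exactly two branches $\bar\varphi_j,\bar\varphi_k$ are active. Near it, use smooth coordinates $(t,x')$ with $t=\bar\varphi_k-\bar\varphi_j$, and write $\bar T_i=\nabla\bar\varphi_i$. Let $\beta\ge0$ be a nonzero smooth bump supported in the open unit ball of $\mathbb R^{d-1}$. Let $\chi\in C_c^\infty(-1,1)$ equal one near zero.

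For a box $V=\{|t|<h,\ |x'-\xi|<h\}$ and an amplitude $a\le ch^{s+2}$, put $b(x')=a\beta((x'-\xi)/h)$ and
$$u_k=\chi(t/h)\big[-b+(t-b)\,c_k(x')\big],\qquad u_j=\chi(t/h)\,(t-b)\,c_j(x').$$
For $i\in\{j,k\}$, we choose $c_i$ so that the map $y_i=\bar T_i^{-1}\circ(\bar T_i+\nabla u_i)$ sends $\{t=b\}$ into $\{t=0\}$.

On $\{t=b\}$, the gradient $\nabla u_i$ involves no derivative of $c_i$. The requirement is thus a smooth scalar equation $F_i(x',b,\nabla b,c_i)=0$. At $(b,\nabla b,c_i)=0$, it satisfies
$$F_i=0,\qquad\partial_{c_i}F_i=\langle\nabla t,(\nabla^2\bar\varphi_i)^{-1}\nabla t\rangle>0.$$
By the implicit function theorem, it has a solution which vanishes outside the support of $b$ and satisfies $|\nabla^lc_i|\lesssim ah^{-1-l}$. Hence $|\nabla^lu_i|\lesssim ah^{-l}$ for every $l$. For $c$ small, the perturbed branches belong to $\mathcal M$, and their interface in $V$ is $\{t=b\}$.

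Each $y_i$ is a diffeomorphism which is the identity outside $V$, and it maps the new cell onto the old one. The support of the target is therefore unchanged. Its density changes by $O(a/h^2)$, on a set of volume $O(h^d)$. The squared Hellinger distance between the two targets is thus $O(a^2h^{d-4})$.

On the other hand, the two interfaces are at Hausdorff distance of order $a$. Between them, the two maps differ by at least a constant, so their squared $L^2(V)$ distance is at least of order $ah^{d-1}$.

For $d\le4$, take $h$ to be a small constant and $a=cn^{-1/2}$. For $d\ge5$, take $h=n^{-1/(2s+d)}$ and $a=ch^{s+2}$. In both cases $na^2h^{d-4}\lesssim c^2$ and $a\asymp a_n$. Le Cam's two-point lemma gives the lower bound for the Hausdorff loss.

For the $L^2$ loss, switch the perturbation on or off independently in each of a collection of disjoint boxes, whose number is of order $h^{1-d}$. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the risk from below by a multiple of $h^{1-d}\cdot ah^{d-1}=a$. ∎

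## 6. Discussion

Condition A is an assumption on the map. We do not claim that it follows from smoothness of the two densities and their supports, since the Hessian may then degenerate where $\Gamma$ meets $\partial\Omega$. The condition also excludes discontinuities which end at an interior tip, as can happen when the target is connected but not convex. At a tip the jump vanishes, and the coefficient of $\mathcal E_\Gamma$ becomes unbounded.

Within Condition A, three questions remain. We have no limit law for $d\ge4$; at $d=4$, the logarithmic divergence of $\|G_{z,h}\|_{L^2}^2$ suggests the pointwise scaling $\sqrt{n/\log n}$. The upper bound of Theorem 5 loses a factor $n^\kappa$, and its estimator is not designed for computation. Finally, our proofs use the density of $P$, and do not cover the case in which $P$ is also sampled.

## Appendix A. Proof of Lemma 1

Let $k$ be active at $x\in\bar\Omega$, and take $x'$ as in Condition A. Use $x'-x$ as the vertical direction, and consider a neighborhood of $x$. If $x\in\partial\Omega$, then $\Omega$ is locally the epigraph of a convex Lipschitz function. For each other active branch $j$, the set $\{\varphi_k>\varphi_j\}$ is locally the epigraph of a $C^2$ function. Thus $\Omega_k$ is either the whole neighborhood or the epigraph of a finite maximum of such functions, which is Lipschitz and semiconvex.

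Moving from a nearby point of $\bar\Omega$ toward $x'$ stays in $\Omega$, and decreases each of these differences $\varphi_j-\varphi_k$ at a rate bounded below. Hence $\operatorname{dist}(\cdot,\Omega_k)\lesssim\gamma_k$ locally, and then globally by compactness. The reverse inequality holds because $\gamma_k$ is Lipschitz. This proves (i).

Suppose that $T_j(x)=T_k(y)$, with $x\in\bar\Omega_j$, $y\in\bar\Omega_k$ and $j\ne k$. This vector is a subgradient of the strictly convex function $\varphi_0$ at both points, so $x=y$. This contradicts the third part of Condition A, and proves (ii).

For (iii), compactness allows us to work near a point at which the relevant gaps vanish. If three branches are active there, their gradients are not collinear, since the middle one would violate Condition A. The set on which these three branches agree is then a smooth manifold of codimension two. The distance to it is bounded by a multiple of the sum of the three gaps.

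Now let $j$ and $k$ be active at a point of $\partial\Omega$. A convex combination of their two inward directions is tangent to $\{\varphi_j=\varphi_k\}$, and $\partial\Omega$ is a Lipschitz graph in this direction. Flatten the hypersurface $\{\varphi_j=\varphi_k\}$. Its intersection with $\partial\Omega$ is then a Lipschitz graph of dimension $d-2$, and any point within $t$ of both sets is within $Ct$ of their intersection. This proves (iii).

Finally, the construction uses finitely many charts and strict inequalities, which persist under small perturbations. The graphs move uniformly little, and keep uniform Lipschitz and semiconvexity constants. Each perturbed cell contains a fixed connected core of the original cell, to which all its other points are joined by vertical segments. It is therefore connected, which proves (iv). ∎
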